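\documentclass[reqno]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\BZ}{{\mathbb Z}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\PRO}{\mathcal{PRO}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\Ga}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\inv}{\textup{inv}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\kr}{Ker}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\res}{Res}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
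\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\title[Inversion of positive real odd matrix functions]{Inversion of positive real odd rational matrix functions by elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ter Horst and Naud\'e obtained explicit minimal realizations for the inverse of a positive real odd rational matrix function. We give a short, self-contained proof of their theorem. Two substitutions in the state space equations produce the formulas and the invertibility criterion together, and minimality follows from a dimension count. We also give short proofs of the two accompanying results, the Foster representation with its explicit minimal realization and the interlacing of poles and zeros.
\end{abstract}

\maketitle

\section{Introduction}

Foster's reactance theorem \cite{F24} describes the impedances of one-port circuits made of inductors and capacitors. They are the positive real odd rational functions, their nonzero members have reciprocals in the same class, and their poles and zeros alternate along the imaginary axis. For lossless circuits with $m$ ports, cf.\ \cite{N66,AV73}, the corresponding class is $\PRO_m$. It consists of the $m\times m$ rational matrix functions $F$ with real coefficients that satisfy, away from their poles,
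\begin{equation}\label{PROm}
\re F(z)\geq 0\ \mbox{ if $\re z>0$},\qquad F(-\overline{z})^*=-F(z).
\end{equation}
Here $\re K=\frac12(K+K^*)$, and $K\geq0$ means that $K$ is positive semidefinite.

Ter Horst and Naud\'e \cite{tHN} carried the scalar theory over to $\PRO_m$. Their main result \cite[Theorems 5.5 and 5.6]{tHN} starts from a minimal realization
\begin{equation}\label{Real}
F(z)=zM+D+B^T(zI_n-A)^{-1}B,
\end{equation}
with real matrices such that
\begin{equation}\label{RealCon}
M\geq0,\qquad A^T=-A,\qquad D^T=-D,
\end{equation}
and gives explicit minimal realizations of $F^{-1}$, one of the same type and one in Weierstrass descriptor form. They also characterize $\PRO_m$ by a Foster representation \cite[Theorem 4.1]{tHN} and prove an interlacing theorem \cite[Theorem 6.4]{tHN}. We reprove these three results in full, as Theorems \ref{T:Inv}, \ref{T:Foster} and \ref{T:Interlace}, respectively. The formulas are theirs, and our contribution concerns the proofs.

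The proof of the inversion theorem in \cite{tHN} works with matrix pencils. It uses an inversion formula for descriptor systems, a separate regularity lemma, a congruence to an intermediate descriptor realization, a rank test for its minimality, and a further equivalence to Weierstrass form. We work instead with the equation $y=F(z)u$ and solve it for $u$ by two substitutions. Being able to solve it proves invertibility, so regularity needs no separate argument. Minimality needs no rank test: the substitutions preserve $n+\rank M$, so a smaller realization of $F^{-1}$ would, when inverted again, give a smaller realization of $F$.

For the other two results, one factorization of each residue replaces the positive real lemma and the construction in \cite[Lemma 4.3]{tHN}, and interlacing follows because the state matrices of $F$ and $F^{-1}$ have a large common compression. Beyond basic linear algebra, we quote only the Weierstrass form of a regular pencil and Cauchy's interlacing theorem. Both are stated where they are used.

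Several of the ingredients have a long history. Inverting a system by solving for its input is classical \cite{S69}. So are the invariance of the McMillan degree under inversion and, for functions that are finite and invertible at $\infty$, its proof by inverting twice; cf.\ \cite{BGK79}. The analysis of the poles in Section \ref{S:Foster} is the standard one from network theory \cite[Section 2.7]{AV73}, and realization by factoring residues goes back to Gilbert \cite{G63}. It is noted in \cite{tHN}, with credit to A.~Luger, that the Foster conditions can also be obtained from the Nevanlinna integral representation. It is also reported there that \cite{tHNproc} proves their sufficiency by a shorter, less constructive argument.

Finally, we mention the work closest to the inversion theorem. For $M=D=0$, a formula for the inverse in terms of a compression of $A$ was given by Borogovac \cite[Theorem 4.2]{B15}, in the setting of generalized Nevanlinna functions. Proper parts of port-Hamiltonian descriptor systems are computed from a staircase form in \cite[Theorem 1]{MSMV22}. In \cite[Theorem 2.7]{HMVW26}, lossless descriptor realizations are brought to the complex version of \eqref{Real} through the canonical form of Hermitian pencils, with minimality arranged afterwards by a Kalman decomposition. Neither of these two forms is used here.

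\section{Preliminaries about minimal realizations}\label{S:Pre}

We call \eqref{Real}--\eqref{RealCon} a {\em lossless realization} of $F$. Matrices without rows or columns are allowed throughout. The {\em controllable subspace} is the span of the columns of $B,AB,A^2B,\ldots$, and the realization is {\em controllable} if this span is $\BR^n$. Since $M=\lim_{z\to\infty}F(z)/z$, the numbers
\[
\nu(F)=\sum_{\la\in\BC}\rank\res_\la F,\qquad \delta(F)=\nu(F)+\rank M
\]
depend only on $F$. The second is the McMillan degree, but we use only its definition.

\begin{lemma}\label{L:Count}
The controllable subspace of a lossless realization of $F$ has dimension $\nu(F)$. Hence
\[
\delta(F)\leq n+\rank M,
\]
with equality if and only if the realization is controllable. In that case $\dim\kr(\la I-A)=\rank\res_\la F$ for all $\la\in\BC$. Moreover, every function with a lossless realization has a controllable one.
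\end{lemma}

\begin{proof}[\bf Proof]
Let $P_\la$ be the orthogonal projection of $\BC^n$ onto $\kr(\la I-A)$. By the spectral theorem $(zI-A)^{-1}=\sum_\la P_\la/(z-\la)$, so that
\begin{equation}\label{Res}
\res_\la F=(P_\la B)^*(P_\la B).
\end{equation}
The $P_\la$ have the same complex span as the powers of $A$. Thus the complexified controllable subspace is $\bigoplus_\la\im P_\la B$, which has dimension $\nu(F)$ by \eqref{Res}. It equals $\BC^n$ exactly when $\im P_\la B=\im P_\la$ for all $\la$. Finally, the controllable subspace is $A$-invariant and contains $\im B$. So if $U$ is a real isometry onto it, replacing $A,B$ by $U^TAU,U^TB$ gives a lossless realization of $F$ with state dimension $\nu(F)$.
\end{proof}

A {\em descriptor realization} of $F$ is a formula $F(z)=D'+C'(zE'-A')^{-1}B'$ with $E',A'$ square and $\det(zE'-A')\not\equiv0$. It is {\em minimal} if $A'$ has the least possible size. The next lemma, cf.\ \cite[Theorem 3.2]{tHN}, is used only to put our conclusions in descriptor form.

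\begin{lemma}\label{L:Descr}
Let \eqref{Real} be a controllable lossless realization, and let $M=K^TK$ with $K\in\BR^{q\times m}$, $q=\rank M$. Then
\begin{equation}\label{Descr}
F(z)=D+\mat{B\\K\\0}^T\left(z\mat{I_n&0&0\\0&0&I_q\\0&0&0}-\mat{A&0&0\\0&I_q&0\\0&0&I_q}\right)^{-1}\mat{B\\0\\-K}
\end{equation}
is a minimal descriptor realization.
\end{lemma}

\begin{proof}[\bf Proof]
The identity holds because $\sbm{-I&zI\\0&-I}^{-1}=-\sbm{I&zI\\0&I}$. By Weierstrass' theorem \cite[Chapter XII]{G59}, constant invertible left and right factors bring any square pencil with nonzero determinant to the form $\diag(zI_{n_1}-A_1,\,zN-I_{n_2})$ with $N$ nilpotent. An arbitrary descriptor realization of $F$, of size $n_1+n_2$, thus becomes
\[
F(z)=D'+C_1(zI_{n_1}-A_1)^{-1}B_1-\sum_{j\geq0}z^jC_2N^jB_2.
\]
The residues of $(zI-A_1)^{-1}$ are the spectral projections of $A_1$, whose ranks add up to $n_1$. Hence $n_1\geq\nu(F)=n$. Comparing the coefficients of $z$ and $z^2$ in the polynomial parts gives
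\[
n_2\geq\rank\left(\mat{C_2\\C_2N}\mat{B_2&NB_2}\right)=\rank\mat{C_2B_2&-M\\-M&0}\geq2q.\qedhere
\]
\end{proof}

\section{The Foster representation}\label{S:Foster}

This section shows that $\PRO_m$ is exactly the class of functions with a lossless realization. We begin with \cite[Theorem 4.1]{tHN}.

\begin{theorem}\label{T:Foster}
The class $\PRO_m$ consists of the functions
\begin{equation}\label{Foster}
F(z)=zQ+R+\sum_{j=1}^s\frac{zQ_j+R_j}{z^2+\om_j^2}
\end{equation}
with $\om_j\geq0$, real $m\times m$ matrices $Q,Q_j\geq0$, and real skew-symmetric $R,R_j$ such that
\begin{equation}\label{FosterCon}
-\om_jQ_j\leq iR_j\leq\om_jQ_j,\qquad j=1,\ldots,s.
\end{equation}
\end{theorem}

\begin{proof}[\bf Proof]
Let $F\in\PRO_m$ have a pole $\la$ with $\re\la\geq0$, of order $p$ and with leading Laurent coefficient $H\neq0$. Letting $\varepsilon\downarrow0$ in $\varepsilon^pF(\la+\varepsilon e^{i\theta})$ gives
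\[
\re(e^{-ip\theta}\,v^*Hv)\geq0,\qquad v\in\BC^m.
\]
This holds for $|\theta|<\pi/2$, hence for $|\theta|\leq\pi/2$, and it holds for all $\theta$ if $\re\la>0$. If $p\geq2$ or $\re\la>0$, then $e^{-ip\theta}$ runs through the whole unit circle, which forces $H=0$. So $p=1$ and $\la\in i\BR$, and the values $\theta=0,\pm\pi/2$ give $H\geq0$. Oddness excludes poles with $\re\la<0$, and the same argument for $F(1/z)$ at $0$ handles the point $\infty$. Therefore $F$ is a finite sum
\begin{equation}\label{PartFrac}
F(z)=zQ+R+\sum_{\om\in\BR}\frac{H_\om}{z-i\om},\qquad Q\geq0,\quad H_\om\geq0.
\end{equation}
In any such sum, each term other than $R$ satisfies \eqref{PROm}. So the sum lies in $\PRO_m$ if and only if $Q$ and $R$ are real, $R^T=-R$, and $H_{-\om}=\overline{H_\om}$ for all $\om$.

It remains to pair conjugate terms. For $\om_j>0$ and real $Q_j,R_j$ we have
\[
\frac{zQ_j+R_j}{z^2+\om_j^2}=\frac{H}{z-i\om_j}+\frac{\overline{H}}{z+i\om_j},\qquad H=\frac{\om_jQ_j-iR_j}{2\om_j}.
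\]
Here $H$ is Hermitian exactly when $Q_j$ is symmetric and $R_j$ is skew-symmetric. Condition \eqref{FosterCon} says that $H\geq0$ and $\overline{H}\geq0$. These two inequalities are equivalent, and they imply $Q_j=H+\overline{H}\geq0$. For $\om_j=0$, condition \eqref{FosterCon} says that $R_j=0$, which leaves the term $Q_j/z$.
\end{proof}

\begin{corollary}\label{C:Real}
A function is in $\PRO_m$ if and only if it has a controllable lossless realization.
\end{corollary}

\begin{proof}[\bf Proof]
By \eqref{Res}, a function with a lossless realization is a real function of the form \eqref{PartFrac} with $R^T=-R$, so it is in $\PRO_m$.

Conversely, take \eqref{Foster} with terms merged so that the $\om_j$ are distinct. If $\om_j>0$, factor
\[
Q_j-iR_j/\om_j=(X_j-iY_j)^*(X_j-iY_j),\qquad X_j,Y_j\in\BR^{q_j\times m},
\]
where $q_j$ is the rank of the left side, and put
\[
A_j=\om_j\mat{0&I_{q_j}\\-I_{q_j}&0},\qquad B_j=\mat{X_j\\Y_j}.
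\]
Taking real and imaginary parts entrywise gives $Q_j=B_j^TB_j$ and $R_j=B_j^TA_jB_j$. If $\om_j=0$, take $A_j=0$ and $Q_j=B_j^TB_j$ with $B_j$ real and of full row rank. In both cases $(zI-A_j)^{-1}=(zI+A_j)/(z^2+\om_j^2)$. Hence \eqref{Real} holds with
\[
M=Q,\quad D=R,\quad A=\diag(A_1,\ldots,A_s),\quad B^T=\mat{B_1^T&\cdots&B_s^T}.
\]
The size of $A$ is $\nu(F)$, so this realization is controllable by Lemma \ref{L:Count}.
\end{proof}

\section{Inversion}\label{S:Inv}

Let $F$ have a controllable lossless realization \eqref{Real}. As in \cite{tHN}, split $\BR^m=\cX_1\oplus\cX_2\oplus\cX_3$ orthogonally, where $\cX_2\oplus\cX_3=\kr M$ and $\cX_3$ is the kernel of the compression of $D$ to $\kr M$. Put $m_j=\dim\cX_j$. In orthonormal bases of these spaces,
\[
B=\mat{B_1&B_2&B_3},\quad
D=\mat{D_{11}&D_{12}&D_{13}\\-D_{12}^T&D_{22}&0\\-D_{13}^T&0&0},\quad
M=\mat{M_1&0&0\\0&0&0\\0&0&0},
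\]
with $D_{22}$ invertible and $M_1$ positive definite. Choose a real square $K_1$ with $M_1=K_1^TK_1$, and define
\begin{gather*}
\tA=\mat{A-B_2D_{22}^{-1}B_2^T&(B_1+B_2D_{22}^{-1}D_{12}^T)K_1^{-1}\\
K_1^{-T}(-B_1^T+D_{12}D_{22}^{-1}B_2^T)&-K_1^{-T}(D_{11}+D_{12}D_{22}^{-1}D_{12}^T)K_1^{-1}},\\
\tB=\mat{B_3\\-K_1^{-T}D_{13}},\qquad
G=\mat{0&B_2D_{22}^{-1}&0\\K_1^{-T}&-K_1^{-T}D_{12}D_{22}^{-1}&0},\\
\tD=\diag(0,D_{22}^{-1},0),\qquad \Pi=\mat{0&0&I_{m_3}}.
\end{gather*}
These are the coefficients that arise in the first substitution below. The matrices $\tA$ and $\tD$ are skew-symmetric. When $\kr\tB=\{0\}$, put $k=n+m_1-m_3$, let $\Ga\in\BR^{(n+m_1)\times k}$ be any isometry onto $\kr\tB^T$, and set
\[
\Phi=\tB^T\tB,\qquad W=\tB\Phi^{-1}\Pi.
\]
Then $\rank W=m_3$ and
\begin{equation}\label{Rel}
\tB^TW=\Pi,\qquad \Ga^T\tB=0,\qquad \Ga^TW=0.
\end{equation}

We can now state the main theorem. It comprises Lemma 5.2 and Theorems 5.5 and 5.6 of \cite{tHN}; see Remark \ref{R:Blocks} for the expanded formulas.

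\begin{theorem}\label{T:Inv}
Let $F\in\PRO_m$ have the controllable lossless realization \eqref{Real}. Then $\det F(z)\not\equiv0$ if and only if $\kr\tB=\{0\}$. In that case
\begin{equation}\label{InvReal}
F(z)^{-1}=zM_\inv+D_\inv+B_\inv^T(zI_k-A_\inv)^{-1}B_\inv
\end{equation}
is a controllable lossless realization, where
\begin{equation}\label{InvMats}
\begin{aligned}
A_\inv&=\Ga^T\tA\Ga,&\qquad B_\inv&=\Ga^T(G+\tA W),\\
M_\inv&=W^TW,& D_\inv&=\tD+G^TW-W^TG-W^T\tA W.
\end{aligned}
\end{equation}
Moreover, let $K_\inv=-\Xi\Phi^{-1/2}\Pi$ with $\Xi\in\BR^{m_3\times m_3}$ orthogonal. Then \eqref{Descr}, with $A,B,D,K,n,q$ replaced by $A_\inv,B_\inv,D_\inv,K_\inv,k,m_3$, is a minimal descriptor realization of $F^{-1}$ in Weierstrass form.
\end{theorem}

\begin{proof}[\bf Proof]
If $\tB u_3=0$ with $u_3\neq0$, then $M$, $D$ and $B$ all annihilate $\Pi^Tu_3$, so $\det F(z)\equiv0$. From now on assume $\kr\tB=\{0\}$.

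Fix $z\notin i\BR$ and $u\in\BC^m$, and put $y=F(z)u$ and $x=(zI-A)^{-1}Bu$. In components,
\begin{align*}
zx&=Ax+B_1u_1+B_2u_2+B_3u_3,\\
y_1&=B_1^Tx+(zM_1+D_{11})u_1+D_{12}u_2+D_{13}u_3,\\
y_2&=B_2^Tx-D_{12}^Tu_1+D_{22}u_2,\\
y_3&=B_3^Tx-D_{13}^Tu_1.
\end{align*}
The third equation gives $u_2=D_{22}^{-1}(y_2-B_2^Tx+D_{12}^Tu_1)$. Substitute this into the first two equations and multiply the second by $K_1^{-T}$. With $\xi=\sbm{x\\K_1u_1}$ they become
\begin{equation}\label{State}
z\xi=\tA\xi+\tB u_3+Gy,
\end{equation}
while the formula for $u_2$ is the middle row of
\begin{equation}\label{Out}
u=G^T\xi+\tD y+\Pi^Tu_3,
\end{equation}
the other two rows being trivial.

The fourth equation reads $\tB^T\xi=\Pi y$, that is, $\tB^T(\xi-Wy)=0$. Hence $\xi=\Ga\eta+Wy$ for some $\eta\in\BC^k$. Substitute this into \eqref{State} and multiply by $\Ga^T$ and by $W^T$. By \eqref{Rel} the results are
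\begin{align*}
z\eta&=A_\inv\eta+B_\inv y,\\
zM_\inv y&=W^T\tA(\Ga\eta+Wy)+\Pi^Tu_3+W^TGy.
\end{align*}
The first gives $\eta=(zI-A_\inv)^{-1}B_\inv y$, since $A_\inv$ is skew-symmetric and $z\notin i\BR$. The second eliminates $\Pi^Tu_3$ from \eqref{Out}, leaving
\[
u=(zM_\inv+D_\inv)y+(G^T-W^T\tA)\Ga\eta=(zM_\inv+D_\inv)y+B_\inv^T\eta.
\]
So the right side of \eqref{InvReal} maps $F(z)u$ to $u$ for every $u$. This proves that $F(z)$ is invertible and that \eqref{InvReal} holds. By \eqref{InvMats} this realization is lossless.

For controllability, apply Lemma \ref{L:Count} to \eqref{InvReal} and to \eqref{Real}:
\begin{equation}\label{Degree}
\delta(F^{-1})\leq k+\rank M_\inv=k+m_3=n+m_1=\delta(F).
\end{equation}
By the same lemma $F^{-1}$ has some controllable lossless realization. So \eqref{Degree} can be applied with $F^{-1}$ in the role of $F$, giving $\delta(F)\leq\delta(F^{-1})$. Thus equality holds in \eqref{Degree}, which means that \eqref{InvReal} is controllable. The last assertion is Lemma \ref{L:Descr}, because $K_\inv^TK_\inv=\Pi^T\Phi^{-1}\Pi=M_\inv$.
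\end{proof}

\begin{remark}\label{R:Blocks}
The matrices \eqref{InvMats} are exactly those of \cite[Theorem 5.5]{tHN}, where our $\tB\Xi^T$ and $\Phi$ are called $\tB$ and $\Phi_{33}$. Indeed, with $\Phi_{23}=B_2^TB_3+D_{12}^TM_1^{-1}D_{13}$, block multiplication gives
\begin{gather*}
\Phi=B_3^TB_3+D_{13}^TM_1^{-1}D_{13},\qquad
G^T\tB=\mat{-M_1^{-1}D_{13}\\-D_{22}^{-1}\Phi_{23}\\0},\\
\tA\tB=\mat{AB_3-B_1M_1^{-1}D_{13}-B_2D_{22}^{-1}\Phi_{23}\\
-K_1^{-T}(B_1^TB_3-D_{11}M_1^{-1}D_{13}-D_{12}D_{22}^{-1}\Phi_{23})}.
\end{gather*}
Since $W=\mat{0&0&\tB\Phi^{-1}}$, the factor $G+\tA W$ in $B_\inv$ is $G$ with its last block column replaced by $\tA\tB\Phi^{-1}$, and
\[
D_\inv=\mat{0&0&-M_1^{-1}D_{13}\Phi^{-1}\\
0&D_{22}^{-1}&-D_{22}^{-1}\Phi_{23}\Phi^{-1}\\
\Phi^{-1}D_{13}^TM_1^{-1}&-\Phi^{-1}\Phi_{23}^TD_{22}^{-1}&-\Phi^{-1}\tB^T\tA\tB\Phi^{-1}},
\]
where
\begin{align*}
\tB^T\tA\tB&=B_3^TAB_3-B_3^TB_1M_1^{-1}D_{13}+D_{13}^TM_1^{-1}B_1^TB_3\\
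&\qquad-D_{13}^TM_1^{-1}D_{11}M_1^{-1}D_{13}-\Phi_{23}^TD_{22}^{-1}\Phi_{23}.
\end{align*}
The transpose in the last term appears in the proof of \cite[Theorem 5.5]{tHN} but is omitted in its statement. Also, $I_n$ in \cite[Theorem 5.6]{tHN} should be read as $I_k$.
\end{remark}

\section{Poles and zeros}\label{S:Interlace}

Let $F\in\PRO_m$ have a controllable lossless realization \eqref{Real}. Following \cite{tHN}, the multiplicity of a finite pole $\la$ is $\dim\kr(\la I-A)$, and the multiplicity at $\infty$ is $\rank M$. If $\det F(z)\not\equiv0$, the zeros of $F$ are the poles of $F^{-1}$, with their multiplicities. By Lemma \ref{L:Count} every multiplicity is the rank of an $m\times m$ matrix, hence at most $m$. For instance, if the $\om_j$ in \eqref{Foster} are distinct, the multiplicity at $i\om_j\neq0$ is $\rank(\om_jQ_j-iR_j)$.

For an $N\times N$ Hermitian matrix $H$, let $\la_1(H)\leq\cdots\leq\la_N(H)$ be its eigenvalues, and put $\la_j(H)=-\infty$ for $j<1$ and $\la_j(H)=\infty$ for $j>N$. Cauchy's interlacing theorem \cite[Section 4.3]{HJ85} states that for an isometry $U\in\BC^{N\times d}$,
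\begin{equation}\label{Cauchy}
\la_j(H)\leq\la_j(U^*HU)\leq\la_{j+N-d}(H),\qquad j\in\BZ.
\end{equation}

\begin{theorem}\label{T:Interlace}
In the setting of Theorem \ref{T:Inv}, assume $\det F(z)\not\equiv0$ and let $2r=\rank(B_2D_{22}^{-1}B_2^T)$, so that $r\leq m_2/2$. Then for all $j\in\BZ$,
\begin{equation}\label{Interlace}
\la_j(iA)\leq\la_{j+r+m_1}(iA_\inv),\qquad
\la_j(iA_\inv)\leq\la_{j+r+m_3}(iA).
\end{equation}
On any interval of $i\BR$, the numbers of poles and of zeros of $F$, counted with multiplicity, differ by at most $m$. In particular, at most $m$ zeros lie strictly between consecutive poles, and at most $m$ poles lie strictly between consecutive zeros.
\end{theorem}

Replacing $r$ by $m_2/2$ and shifting $j$ gives all the inequalities of \cite[Theorem 6.4]{tHN}. The version with $r$ is the refinement noted after that theorem. For interval counts of this kind in the setting of meromorphic matrix Herglotz functions, see Reiffenstein \cite{R22}.

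\begin{proof}[\bf Proof]
A real skew-symmetric matrix of rank $2r$ is a sum of $r$ such matrices of rank two, so
\[
B_2D_{22}^{-1}B_2^T=\sum_{l=1}^r(a_lb_l^T-b_la_l^T),\qquad a_l,b_l\in\BR^n.
\]
Let $U\in\BR^{n\times d}$ be an isometry onto the space of vectors orthogonal to $a_1,\ldots,a_r$ and to the columns of $B_3$. Then $n-d\leq r+m_3$, and hence $k-d\leq r+m_1$. The columns of $\sbm{U\\0}$ lie in $\kr\tB^T$, so $\sbm{U\\0}=\Ga V$ for an isometry $V\in\BR^{k\times d}$. Therefore
\[
V^TA_\inv V=\mat{U\\0}^T\tA\mat{U\\0}=U^T(A-B_2D_{22}^{-1}B_2^T)U=U^TAU.
\]
Applying \eqref{Cauchy} to both descriptions of this compression gives \eqref{Interlace}.

Suppose a real interval contains $\la_a(iA),\ldots,\la_b(iA)$. By \eqref{Interlace} it also contains $\la_j(iA_\inv)$ for $a+r+m_1\leq j\leq b-r-m_3$. So the number of eigenvalues of $iA$ in the interval exceeds that of $iA_\inv$ by at most $2r+m_1+m_3\leq m$. The same argument applies with the two matrices interchanged. By Theorem \ref{T:Inv}, the eigenvalues of $A$ and $A_\inv$ are the finite poles and zeros of $F$, with multiplicities.
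\end{proof}

We close with a small example in which poles and zeros coincide.

\begin{example}
Let $F(z)=\sbm{z&1\\-1&1/z}$, with $A=0$, $B=\mat{0&1}$, $n=m_1=m_3=1$ and $m_2=0$. Taking $K_1=1$ we have $\tA=0$ and
\[
\tB=\mat{1\\-1},\quad G=\mat{0&0\\1&0},\quad W=\frac12\mat{0&1\\0&-1},\quad \Ga=\frac1{\sqrt2}\mat{1\\1}.
\]
Theorem \ref{T:Inv} gives $F(z)^{-1}=\frac12\sbm{1/z&-1\\1&z}$. Thus $0$ and $\infty$ are each a pole and a zero of multiplicity one, although $\det F(z)\equiv2$.
\end{example}

\end{document}
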